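# A SHORT PROOF OF THE FAINBERG–SONIN THEOREM ON STATIONARY POLICIES IN COUNTABLE STATE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a countable set of states. In state $x$ an action $a$ is chosen from a nonempty set $A(x)$, a reward $r(x,a)\in[-\infty,\infty)$ is received, and the process moves to $z$ with probability $p(z|x,a)$. Actions lie in a measurable space with measurable singletons, and $r$ and $p$ are measurable in $a$. We write $\Pi$ for the set of all policies, including randomized and history dependent ones. We write $S$ for the set of nonrandomized stationary policies, that is, of maps $\phi$ with $\phi(x)\in A(x)$.

A policy $\pi$ and an initial state $x$ determine a law $\mathbb P^\pi_x$, with expectation $\mathbb E^\pi_x$, on trajectories $x_0a_0x_1a_1\ldots$ Put $f^+=\max(f,0)$ and $f^-=\min(f,0)$. The following assumption is in force throughout.

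CONDITION 1.1. $\ \mathbb E^\pi_x\sum_{i\ge0}r^+(x_i,a_i)<\infty$ for all $x\in X$, $\pi\in\Pi$.

Define

$$R_n=\sum_{i<n}r(x_i,a_i),\qquad w^\pi(x)=\mathbb E^\pi_xR_\infty,\qquad v=\sup_{\pi\in\Pi}w^\pi,\qquad s=\sup_{\phi\in S}w^\phi,$$

$$P^af(x)=\sum_zp(z|x,a)f(z),\qquad T^af(x)=r(x,a)+P^af(x).$$

The operators $P^\phi,T^\phi$ use the action $\phi(x)$ at $x$, and $P,T$ take the supremum over $a\in A(x)$. Inequalities between functions are pointwise.

Let $u(x)$ be the supremum of $\mathbb E^\pi_x\sum_i r^+(x_i,a_i)$ over nonrandomized policies. Then

$$0\le u<\infty,\qquad r^+(x,a)+P^au(x)\le u(x).\tag{1.1}$$

Indeed, if $u(x)=\infty$, we could follow with probability $2^{-k}$ a policy whose expected positive reward is at least $2^k$, $k=1,2,\ldots$, and violate condition 1.1. The second inequality is obtained by taking $a$ first and continuing nearly optimally. Iterating it gives

$$\mathbb E^\pi_x\Big[\sum_{i<n}r^+(x_i,a_i)+u(x_n)\Big]\le u(x).\tag{1.2}$$

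In particular $s\le v\le u$, and $T^af$ is well defined whenever $f\le u$.

Two earlier theorems form the background. Neither is assumed below.

THEOREM O (Ornstein [7]). *If $r\ge0$, then for each $\varepsilon>0$ some $\phi\in S$ satisfies $w^\phi\ge(1-\varepsilon)v$.*

THEOREM W (van der Wal [9]). *If every $A(x)$ is finite, then $s=v$.*

Van der Wal [10] extended theorem O to rewards of both signs, with error $\varepsilon u$, when conserving actions exist on $\{v\le0\}$. Fainberg and Sonin [4] showed that condition 1.1 alone allows $s$ to be approximated by one stationary policy from all states at once. Related work is in [2, 3], and [5] is a survey. Kiefer, Mayr, Shirmohammadi and Totzke [6, th. 7] carried Ornstein's construction over to probabilities of tail events. The purpose of this note is a short, self-contained proof of the main theorem of [4].

**2. Results.** Let

$$Z=\{x\in X:\ w^\phi(x)=s(x)\text{ for some }\phi\in S\}.$$

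Note that $Z$ contains every state with $s(x)=-\infty$.

THEOREM 2.1 (Fainberg and Sonin [4, th. 2.1]). *Assume condition 1.1, and let $\ell:X\to[0,\infty)$ satisfy*

$$\ell(x)>0,\qquad \ell(x)\ge P\ell(x),\qquad \ell(x)\ge s(x)\qquad\text{for }x\in X\setminus Z.$$

*Then for each $\varepsilon>0$ there is $\phi\in S$ such that $w^\phi\ge s-\varepsilon\ell$ on $X$ and $w^\phi=s$ on $Z$.*

The hypothesis covers the whole class $L(s,Z)$ of [4]. The function $\ell=u+1$ always satisfies it.

The proof in [4] has three stages. It repeatedly joins stationary policies into nonstationary ones and returns to $S$ by theorem W. It also truncates both the state space and the time horizon.

Here we work with lower bounds for $w^\phi$, called certificates, which satisfy the inequality $T^\phi f\ge f$ with a margin on their positive part. The maximum of two certificates is again a certificate, so stationary policies can be combined without leaving $S$. This observation replaces theorem W and the nonstationary policies. One induction, with no truncations, then proves the theorem. Two results that are used in the proof in [4] become consequences.

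COROLLARY 2.2 ([4, th. 2.2]). *Under condition 1.1, $s=Ts$.*

COROLLARY 2.3 (theorem W). *Under condition 1.1, if every $A(x)$ is finite, then $s=v$.*

Several ideas are borrowed. Fixing actions on growing sets with summable losses is Ornstein's method [7], used also in [4, 6]. The priority rule in lemma 4.1 is that of [4, lemma 4.4]. Discounting as a remedy against postponing rewards forever is classical [1], and as I recall it also enters the proof of theorem W in [9]. For reachability probabilities, certificates are essentially the $\gamma$-scaled submartingales of [8]. What this note adds is the one-sided margin for rewards of both signs, together with its use through maxima. I have not met this argument elsewhere, but I have not examined the full proofs in [2, 3, 5, 9, 10].

**3. Preliminary results.** For a Markov time $\tau$ we set $f(x_\tau)=0$ on $\{\tau=\infty\}$. For $\phi\in S$, the strong Markov property and monotone convergence, applied to $r^+$ and $r^-$ separately, give

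$$w^\phi(x)=\mathbb E^\phi_x\big[R_\tau+w^\phi(x_\tau)\big],\tag{3.1}$$

$$w^\phi(x)=\lim_k\mathbb E^\phi_xR_{\tau_k}\quad\text{if }\tau_k\uparrow\infty.\tag{3.2}$$

In particular $w^\phi=T^\phi w^\phi$.

A function $f:X\to[-\infty,\infty)$ is called a *certificate for* $\phi\in S$ if $f\le u$ and, for some $\delta>0$,

$$T^\phi f\ge f+\delta f^+.\tag{3.3}$$

LEMMA 3.1. *The function $w^\phi$ is the pointwise supremum of the certificates for $\phi$.*

PROOF. Let $f$ be a certificate for $\phi$ with $f(x)>-\infty$. Iterating (3.3) and using (1.2), we get

$$f(x)+\delta\sum_{i<n}\mathbb E^\phi_xf^+(x_i)\le\mathbb E^\phi_x\big[R_n+f(x_n)\big]\le u(x).$$

The series on the left therefore converges, so $\mathbb E^\phi_xf^+(x_n)\to0$. Hence $f(x)\le\lim_n\mathbb E^\phi_xR_n=w^\phi(x)$.

Conversely, for $0<\beta<1$ put

$$g(x)=\mathbb E^\phi_x\sum_{i\ge0}\beta^{i+1}r^+(x_i,a_i),\qquad q(x)=\mathbb E^\phi_x\sum_{i\ge0}r^-(x_i,a_i),\qquad f=g+q.$$

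Then $f^+\le g\le u$ and

$$T^\phi f=\beta^{-1}g+q\ge f+(\beta^{-1}-1)f^+.$$

So $f$ is a certificate for $\phi$, and $f\uparrow w^\phi$ as $\beta\uparrow1$. □

LEMMA 3.2. *Let $f,g$ be certificates for $\phi,\psi$ respectively. Then $\max(f,g)$ is a certificate for the policy equal to $\phi$ on $\{f\ge g\}$ and to $\psi$ elsewhere.*

PROOF. The operators $T^a$ are monotone, so (3.3) holds at each state with the smaller of the two constants $\delta$. □

LEMMA 3.3. *Let $a\in A(x)$. If $T^af(x)>-\infty$ for some certificate $f$, then $T^as(x)\le s(x)$.*

PROOF. By lemma 3.1 and the countability of $X$, the function $s$ is the supremum of a sequence of certificates $f_1=f,f_2,\ldots$ By lemma 3.2 we may take the sequence increasing. Monotone convergence then gives $T^af_n(x)\uparrow T^as(x)$.

Suppose $T^as(x)>s(x)$, and choose $n$ and a real $t$ with $T^af_n(x)>t>s(x)$. Raise the value of $f_n$ at $x$ to $t$. In the policy for which $f_n$ is a certificate, replace the action at $x$ by $a$. Inequality (3.3) persists at all other states by monotonicity, and it holds at $x$ for small $\delta$ because $T^af_n(x)>t$. Moreover $t<T^au(x)\le u(x)$. The new function is thus a certificate, and lemma 3.1 gives $t\le s(x)$, a contradiction. □

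LEMMA 3.4. *Let $f$ be either $w^\phi$ or a certificate for $\phi$, and let $f(x)>-\infty$. Then $s(x_n)-f(x_n)$ is a finite nonnegative supermartingale under $\mathbb P^\phi_x$.*

PROOF. Let $f(y)>-\infty$. Since $T^\phi f(y)\ge f(y)$, the state following $y$ lies in $\{f>-\infty\}$ almost surely. By lemma 3.1, some certificate $g$ for $\phi$ has $T^\phi g(y)\ge g(y)>-\infty$, so lemma 3.3 gives $T^\phi s(y)\le s(y)$. As $f\le s\le u$, all terms below are finite, and

$$0\le P^\phi(s-f)(y)=T^\phi s(y)-T^\phi f(y)\le s(y)-f(y).\qquad\square$$

These lemmas use only (1.1). They therefore remain true, with the same $u$, when actions are prescribed on a subset of $X$ and $s$ is replaced by the supremum over the stationary policies that obey the prescription.

**4. The proof of theorem 2.1.** We first settle the actions on $Z$. Let $Z'=\{x\in Z:s(x)>-\infty\}$.

LEMMA 4.1. *There is $\psi\in S$ such that every $\phi\in S$ agreeing with $\psi$ on $Z$ satisfies $w^\phi=s$ on $Z$ and, started in $Z'$, stays in $Z'$ almost surely.*

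PROOF. Choose $\psi_1,\psi_2,\ldots\in S$ so that the sets $C_i=\{w^{\psi_i}=s>-\infty\}$ have union $Z'$. A nonnegative supermartingale that starts at zero stays at zero. So by lemma 3.4 the policy $\psi_i$ never leaves $C_i$. For $x\in Z'$ put $\psi(x)=\psi_i(x)$, where $i$ is the least index with $x\in C_i$, and define $\psi$ arbitrarily elsewhere. If $\phi=\psi$ on $Z$, then $\phi$ never leaves $Z'$.

We show by induction on $i$ that $w^\phi=s$ on $C_i$. Let $x\in C_i$, and let $\tau$ be the hitting time of $\bigcup_{j<i}C_j$. Started at $x$, the policies $\phi$ and $\psi_i$ use the same actions before $\tau$. By the induction hypothesis $w^\phi(x_\tau)=s(x_\tau)\ge w^{\psi_i}(x_\tau)$. Hence (3.1) gives $w^\phi(x)\ge w^{\psi_i}(x)=s(x)$. On $Z\setminus Z'$ the equality $w^\phi=s$ is automatic. □

THE PROOF OF THEOREM 2.1. By lemma 4.1 we may assume $Z\ne X$. We may also assume that $\varepsilon\le1$ and that $\ell=0$ on $Z$, since lowering $\ell$ on $Z$ preserves the hypotheses. Put $\varepsilon_k=2^{-k}\varepsilon$. Let $y_1,y_2,\ldots$ be a sequence in $X\setminus Z$ in which every state of $X\setminus Z$ occurs infinitely often.

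We construct sets $D_0\subseteq D_1\subseteq\cdots$ and policies $\phi_k\in S$ with $\phi_k=\phi_{k-1}$ on $D_{k-1}$. Writing

$$S_k=\{\chi\in S:\ \chi=\phi_k\text{ on }D_k\},\qquad s_k=\sup_{\chi\in S_k}w^\chi,$$

we shall have

$$s_k\ge s-(\varepsilon_1+\cdots+\varepsilon_k)\ell.\tag{4.1}$$

Start with $D_0=Z$ and $\phi_0=\psi$ from lemma 4.1. Changing a stationary policy to $\psi$ on $Z$ cannot lower its total reward, by lemma 4.1 and (3.1) applied at the hitting time of $Z$. So $s_0=s$. Since policies in $S_0$ do not leave $Z'$, where $\ell=0$, we also have

$$P^\chi\ell\le\ell\quad\text{on }\{s>-\infty\},\qquad\chi\in S_0.\tag{4.2}$$

Suppose that step $k-1$ is complete. By (4.1) the number $s_{k-1}(y_k)$ is finite, and $\ell(y_k)>0$. Lemma 3.1 provides $\phi_k\in S_{k-1}$ and a certificate $f_k$ for $\phi_k$ such that

$$s_{k-1}(y_k)-f_k(y_k)\le\varepsilon_k^2\,\ell(y_k).\tag{4.3}$$

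Put

$$D_k=D_{k-1}\cup\{f_k\ge s_{k-1}-\varepsilon_k\ell\}.$$

Then $y_k\in D_k$.

To verify (4.1), let $g$ be a certificate for some $\chi\in S_{k-1}$. By (4.2), $g-\varepsilon_k\ell$ is also a certificate for $\chi$; where $s=-\infty$ we have $g=-\infty$ and there is nothing to check. By lemma 3.2, $\max(f_k,g-\varepsilon_k\ell)$ is a certificate for the policy equal to $\phi_k$ on $\{f_k\ge g-\varepsilon_k\ell\}$ and to $\chi$ elsewhere. This policy belongs to $S_k$, because $\chi=\phi_k$ on $D_{k-1}$ and $f_k\ge s_{k-1}-\varepsilon_k\ell\ge g-\varepsilon_k\ell$ on the rest of $D_k$. Thus $s_k\ge g-\varepsilon_k\ell$. Taking the supremum over $g$ and $\chi$ gives $s_k\ge s_{k-1}-\varepsilon_k\ell$, and (4.1) follows.

The sets $D_k$ increase to $X$, so there is $\phi\in S$ with $\phi=\phi_k$ on $D_k$ for every $k$. By lemma 4.1, $w^\phi=s$ on $Z$. Let $\tau_k$ be the first exit time from $D_k$. Every finite segment of a trajectory lies in some $D_k$, so $\tau_k\uparrow\infty$.

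Fix $x\notin Z$ and an index $k$ with $y_k=x$. Outside $D_k$ we have

$$w^{\phi_k}\le s\le\ell<\varepsilon_k^{-1}(s_{k-1}-f_k).$$

Apply lemma 3.4 with the actions on $D_{k-1}$ prescribed by $\phi_{k-1}$. Optional stopping and (4.3) yield

$$\mathbb E^{\phi_k}_xw^{\phi_k}(x_{\tau_k})\le\varepsilon_k^{-1}\big(s_{k-1}(x)-f_k(x)\big)\le\varepsilon_k\ell(x).$$

Also $w^{\phi_k}(x)\ge f_k(x)\ge s(x)-\varepsilon\ell(x)$, by (4.3) and (4.1). Since $\phi$ and $\phi_k$ act alike before $\tau_k$, identity (3.1) now gives

$$\mathbb E^\phi_xR_{\tau_k}=\mathbb E^{\phi_k}_xR_{\tau_k}\ge s(x)-\varepsilon\ell(x)-\varepsilon_k\ell(x).$$

Let $k\to\infty$ through the indices with $y_k=x$. By (3.2), $w^\phi(x)\ge s(x)-\varepsilon\ell(x)$. □

**5. The optimality equation and finite action sets.** Nothing in this section is needed for theorem 2.1.

THE PROOF OF COROLLARY 2.2. From $w^\phi=T^\phi w^\phi\le Ts$ we get $s\le Ts$. For the converse it suffices to consider $x$ and $a$ with $T^as(x)>-\infty$. Theorem 2.1 gives $\phi\in S$ with $w^\phi\ge s-u-1$. The function $f=w^\phi-u$ is nonpositive and satisfies $T^\phi f=w^\phi-P^\phi u\ge f$, so it is a certificate. Since $T^af(x)\ge T^as(x)-2u(x)-1>-\infty$, lemma 3.3 gives $T^as(x)\le s(x)$. □

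THE PROOF OF COROLLARY 2.3. Let $v_-(x)=\sup_{\pi\in\Pi}\mathbb E^\pi_x\sum_ir^-(x_i,a_i)$. Conditioning on the first step gives

$$v_-(x)\le\max_{a\in A(x)}\{r^-(x,a)+P^av_-(x)\}.$$

If $\phi(x)$ attains this maximum for each $x$, then the nonpositive function $v_-$ is a certificate for $\phi$. Hence $v_-\le s$.

Now let $\pi\in\Pi$ and $w^\pi(x)>-\infty$. By corollary 2.2,

$$s(x)\ge\mathbb E^\pi_x\big[R_n+s(x_n)\big]\ge\mathbb E^\pi_x\big[R_n+v_-(x_n)\big]\ge\mathbb E^\pi_xR_n+\mathbb E^\pi_x\sum_{i\ge n}r^-(x_i,a_i).$$

The right hand side tends to $w^\pi(x)$. Therefore $s\ge v$. □
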